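# A GLOBALLY CONVERGENT BFGS METHOD FOR SYMMETRIC NONLINEAR EQUATIONS CAN CONVERGE ARBITRARILY SLOWLY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Zhou's BFGS method converges globally for equations whose Jacobian is continuous, symmetric, bounded and uniformly nonsingular. We show that no rate can be added to this theorem. For a range of parameters including the published ones, the residuals can decay more slowly than any prescribed null sequence, on a planar problem whose Jacobian is everywhere arbitrarily close to $\mathrm{diag}(-1,1)$. If the assumptions hold on the whole space and the Jacobian is also Lipschitz continuous, we prove that $O(\varepsilon^{-2})$ iterations reduce the residual to $\varepsilon$. No worst-case bound of smaller order holds for all summable sequences of line search tolerances, even for the linear map $\mathrm{diag}(-1,1)$. With the published parameters, the worst case for this map is $\Omega(\varepsilon^{-1})$.

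## 1. Introduction.

Several BFGS type methods for nonlinear equations are known to converge globally [6, 7, 15], but much less is known about how many iterations they need. We study this question for the system

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a continuous symmetric Jacobian $J(x)$. The Jacobian may be indefinite, as it is for saddle point problems and KKT systems.

Write $F_k=F(x_k)$, $J_k=J(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$. The methods in question maintain positive definite matrices by

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\delta_k\delta_k^T}{\delta_k^Ts_k},\tag{2}$$

and their analysis rests on the following result of Byrd and Nocedal.

**Lemma 1.1.** [1, Theorem 2.1] *Let $B_0$ be symmetric positive definite. Suppose that $\delta_k^Ts_k/\|s_k\|^2$ is bounded below by a positive constant and $\|\delta_k\|^2/\delta_k^Ts_k$ is bounded above. Then there are $\beta_1,\beta_2>0$ such that, for every $k$, at least $\lfloor k/2\rfloor$ indices $j\le k$ satisfy*

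$$s_j^TB_js_j\ge\beta_1\|s_j\|^2,\qquad \|B_js_j\|\le\beta_2\|s_j\|.\tag{3}$$

The Gauss-Newton-based BFGS method of Li and Fukushima [7] uses $\delta_k\approx J_k^2s_k$, which squares the condition number. To avoid this, Zhou [15] takes for $\delta_k$ a shifted version of $y_k$, following [8, 14]. He proves global convergence under the assumptions of [7], and reports fewer iterations and better conditioned matrices in experiments. To our knowledge, no rate of convergence has been published for his method.

Our purpose is to find out how far Zhou's convergence theorem can be strengthened. We prove the following, with its assumptions imposed on all of $\mathbb R^n$.

- The assumptions imply no rate at all. For a range of parameters including those of [15], convergence can be arbitrarily slow and $\mathrm{cond}(B_k)\to\infty$, although $n=2$ and $\mathrm{cond}(J(x))$ is arbitrarily close to one (Theorem 4.1).
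- If $J$ is Lipschitz continuous, then $\|F_k\|=O(k^{-1/2})$ (Theorem 2.3).
- The resulting worst-case bound $O(\varepsilon^{-2})$ is the best one valid for all the line search tolerances allowed in [15]. With the parameters used there, the worst case is $\Omega(\varepsilon^{-1})$ (Corollary 3.3). Both statements hold for $F(x)=(-x_1,x_2)^T$, which the method of [7] with $B_0=I$ solves in one step.

The slowness belongs to the method and not to the problem class. Su, Zhang and Zhao [13] recently solved the same class with $O(\kappa^2\log(1/\varepsilon))$ first-order queries, where $\kappa$ is the ratio of the bounds on the singular values of $J$. Upper bounds for other derivative-free methods for equations are given in [5].

The closest negative results concern minimization. Powell [12] studied BFGS on quadratics in two variables. Ding et al. [4] give a lower bound on convex quadratics whose dimension grows with the number of iterations, and Liu, Li and Wen [9] show that the Q-order of BFGS can be one. We borrow the trace and determinant identities from [1, 11], and the idea of prescribing a run and then fitting a function to it from [2, 3, 10].

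Section 2 states the algorithm and proves the upper bounds. Sections 3 and 4 contain the lower bounds. We use the 2-norm, put $H_k=B_k^{-1}$, and denote by $c,C$ positive constants whose values may change. The notation $a\asymp b$ means $cb\le a\le Cb$.

## 2. Algorithm and upper bounds.

The method of [15] is as follows.

**Algorithm 2.1**

**Step 1.** Take $x_0$, a symmetric positive definite $B_0$, constants $\sigma_1,\sigma_2,\mu_1,\mu_2,\alpha_{-1}>0$ and $r,\rho\in(0,1)$, and tolerances $\eta_k>0$ with $\sum_k\eta_k\le\eta<\infty$. Put $k=0$.

**Step 2.** Stop if $F_k=0$. Otherwise put

$$g_k=\frac{F(x_k+\alpha_{k-1}F_k)-F_k}{\alpha_{k-1}},\qquad p_k=\alpha_{k-1}F_k+(1-\alpha_{k-1})g_k,\qquad d_k=-H_kp_k.$$

**Step 3.** If $\|F(x_k+d_k)\|\le\rho\|F_k\|$ (the *unit step test*), put $\alpha_k=1$. Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ with

$$\|F(x_k+\alpha d_k)\|^2\le(1+\eta_k)\|F_k\|^2-\sigma_1\|\alpha F_k\|^2-\sigma_2\|\alpha d_k\|^2.\tag{4}$$

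**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$ and apply (2) with

$$\delta_k=\begin{cases}y_k,&\text{if } y_k^Ts_k\ge\mu_1\|F_k\|\|s_k\|^2,\\ y_k+\big(\max\{0,-y_k^Ts_k/\|s_k\|^2\}+\mu_2\|F_k\|\big)s_k,&\text{otherwise.}\end{cases}\tag{5}$$

Increase $k$ by one and return to Step 2.

If $p_k=0$, the update is undefined and we regard the run as ending at $x_k$. The *standard parameters* are those of the experiments in [15]:

$$B_0=I,\quad \sigma_1=\sigma_2=\mu_1=\mu_2=\alpha_{-1}=0.01,\quad r=0.5,\quad\rho=0.95,\quad\eta_k=(k+1)^{-2}.$$

**Assumption 2.1.** $F$ is continuously differentiable on $\mathbb R^n$, $J(x)$ is symmetric, and there are $m,M>0$ such that $m\|d\|\le\|J(x)d\|\le M\|d\|$ for all $x,d$.

Under this assumption $F$ is a bijection and $m\|x-x'\|\le\|F(x)-F(x')\|\le M\|x-x'\|$; see [13, Lemma 2.1]. Let $x^*$ be its zero. By [15, Theorem 2.4], every infinite run converges to $x^*$.

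In Lemma 2.2 and Theorem 2.3, the constants depend only on $F$, the parameters and an upper bound for $\|F_0\|$.

**Lemma 2.2.** *Let Assumption 2.1 hold and put $\ell_k=\alpha_k+\|s_k\|/\|F_k\|$. Then*

$$\|F_{k+1}\|^2\le(1+\eta_k-c\ell_k^2)\|F_k\|^2.\tag{6}$$

*If $J$ is Lipschitz continuous, then*

$$\|p_k-J_kF_k\|\le C\alpha_{k-1}\|F_k\|,\tag{7}$$

*and whenever $\alpha_k<1$,*

$$\eta_k\|F_k\|^2+|p_k^Ts_k|\le C\big(\alpha_k^2\|F_k\|^2+\|s_k\|^2+\alpha_{k-1}\|F_k\|\|s_k\|\big).\tag{8}$$

**Proof.** If the unit step test succeeds, then $\ell_k\le1+2/m$ and (6) holds. Otherwise (6) follows from (4). In particular $\|F_k\|\le e^{\eta/2}\|F_0\|$.

Let $L$ be the Lipschitz constant of $J$. Then $\|g_k-J_kF_k\|\le L\alpha_{k-1}\|F_k\|^2$ and $\|p_k-g_k\|\le(1+M)\alpha_{k-1}\|F_k\|$, which gives (7).

If $\alpha_k<1$, then $\alpha_k/r$ violates (4). On the other hand, by symmetry,

$$\|F(x_k+s_k/r)\|^2\le\|F_k\|^2+2(J_kF_k)^Ts_k/r+(L\|F_k\|+M^2)\|s_k\|^2/r^2.$$

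These two facts, (7) and $p_k^Ts_k<0$ give (8). $\square$

We will use three consequences of (6): $\ell_k\le C$, $\sum_k\|s_k\|^2\le C\|F_0\|^2$, and $\|F_k\|\le C\|F_j\|$ for $j\le k$.

**Theorem 2.3.** *Let Assumption 2.1 hold and let $J$ be Lipschitz continuous. Then every iterate $x_N$, $N\ge1$, of Algorithm 2.1 satisfies $\|F_N\|\le CN^{-1/2}$.*

**Proof.** Since $\|F_N\|\le C\|F_{N-1}\|$, it suffices to treat the case $p_N\ne0$. We may also suppose that $\|F_N\|\ge N^{-1/2}$. Put

$$f_k=\min_{j\le k}\|F_j\|,\quad q_k=\frac{\delta_k^Ts_k}{\|s_k\|^2},\quad T_k=\frac{\|p_k\|^2}{p_k^TH_kp_k},\quad\cos\theta_k=\frac{|p_k^Ts_k|}{\|p_k\|\|s_k\|},\quad\pi_k=\ell_k+\alpha_{k-1}.$$

Then $f_k\asymp\|F_k\|$, and $T_k$ lies between the extreme eigenvalues of $B_k$. By (5), $q_k\ge cf_k$ and $\|\delta_k\|\le C\|s_k\|$. Taking traces and determinants in (2) gives

$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-T_k+\frac C{f_k},\qquad\det B_{k+1}=\frac{q_k\det B_k}{T_k\cos^2\theta_k}.\tag{9}$$

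Multiply the first relation by $f_k$ and sum. Since $f_k$ is nonincreasing, we obtain

$$\sum_{k=0}^Nf_kT_k\le CN,\qquad\operatorname{tr}B_N\le CN^{3/2}.\tag{10}$$

We claim that, for $k<N$,

$$\cos\theta_k\le C\pi_k\Big(1+T_k\sqrt{q_k/T_{k+1}}\Big).\tag{11}$$

This is trivial unless $\pi_k$ is below a small constant. In that case $\alpha_k<1$, and (7) gives $\|p_k\|\asymp\|F_k\|$ and $\|p_{k+1}-p_k\|\le C\pi_k\|p_k\|$. By the Cauchy-Schwarz inequality and $B_{k+1}s_k=\delta_k$,

$$(p_{k+1}^Ts_k)^2\le(s_k^TB_{k+1}s_k)(p_{k+1}^TH_{k+1}p_{k+1})=\frac{q_k}{T_{k+1}}\|s_k\|^2\|p_{k+1}\|^2.$$

Hence $\cos\theta_k\le C\pi_k+C\sqrt{q_k/T_{k+1}}$. Moreover, (8) shows that either $\cos\theta_k\le C\pi_k$ or $|p_k^Ts_k|\le C\alpha_k^2\|p_k\|^2$. Since $|p_k^Ts_k|=\alpha_k\|p_k\|^2/T_k$, the second alternative gives $1\le C\pi_kT_k$. Thus (11) holds in both cases.

By (9) and (11),

$$\left(\frac{\det B_k/T_k}{\det B_{k+1}/T_{k+1}}\right)^{1/2}=\cos\theta_k\sqrt{\frac{T_{k+1}}{q_k}}\le C\frac{\pi_k}{f_{k+1}}\big(1+f_kT_k+f_{k+1}T_{k+1}\big).$$

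Take geometric means over $0\le k<N$. The left side telescopes. Its mean is at least $c$, because $\det B_N/T_N\le(\operatorname{tr}B_N)^{n-1}\le(CN^{3/2})^{n-1}$. The arithmetic-geometric mean inequality and (10) therefore yield

$$cN\le\sum_{k<N}\pi_k^2/f_{k+1}^2.\tag{12}$$

Finally, let $S_k=\sum_{j=k}^{N-1}\pi_j^2$. Since $S_k\le C+4\sum_{j=k+1}^{N-1}\ell_j^2$, (6) gives $\|F_N\|^2\le Ce^{-cS_k}f_{k+1}^2$. Then (12) implies

$$N\|F_N\|^2\le C\sum_{k<N}(S_k-S_{k+1})e^{-cS_k}\le C\int_0^\infty e^{-ct}\,dt\le C.\qquad\square$$

Without negative curvature, a standard argument gives more.

**Proposition 2.4.** *If Assumption 2.1 holds and $A=J(x^*)$ is positive definite, then every infinite run converges R-linearly.*

**Proof.** Here the constants may depend on the run. Since $x_k\to x^*$, we have $\delta_k=y_k=(A+o(1))s_k$ for large $k$, so Lemma 1.1 applies.

Let $j$ be a large index satisfying (3), and suppose that $\alpha_{j-1}$ is below a small constant. From $\|p_j-AF_j\|\le(C\alpha_{j-1}+o(1))\|F_j\|$ we get $\|d_j\|\asymp\|F_j\|$ and $F_j^TAd_j\le-c\|F_j\|^2$. Also $F(x_j+\alpha d_j)=F_j+\alpha(A+o(1))d_j$ uniformly for $\alpha\le1$. Hence (4) holds for all $\alpha\le c$.

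Thus $\max\{\alpha_{j-1},\alpha_j\}\ge c$ for all large $j$ satisfying (3), and (6) gives the result. $\square$

The convergence need not be superlinear. For $F(x)=4x$, $x_0=1$ and the standard parameters, one finds $\alpha_0=1/8$, and $B_k=4$, $\alpha_k=1/2$ for all $k\ge1$. So $x_{k+1}=-x_k/4$ for $k\ge2$, although $B_k$ is the exact Jacobian.

## 3. A lower bound for smooth problems.

From now on $n=2$. The lower bounds come from one observation. After a step of negative curvature, (5) assigns the small curvature $\mu_2\|F_k\|$ to the direction of that step, so the next step tends to be almost parallel to it.

Let $u_k$ be one of the two unit vectors parallel to $s_k$, and let $v_k$ be its rotation through $\pi/2$. Put

$$\zeta_k=\mu_2\|F_k\|,\quad b_k=\frac{v_k^Ty_k}{u_k^Ts_k},\quad h_k=v_k^TH_kv_k,\quad\Lambda_{k+1}=\frac1{\zeta_k}+\frac{h_kb_k^2}{\zeta_k^2},\quad\gamma_{k+1}=u_k^Tp_{k+1}.$$

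**Lemma 3.1.** *Suppose that $y_k^Ts_k<0$ and $\zeta_k\le|b_k|$.*

(a) *With $w_k=\zeta_ku_k+b_kv_k$, we have*

$$B_{k+1}=\frac{w_kw_k^T}{\zeta_k}+\frac{v_kv_k^T}{h_k},\qquad B_{k+1}u_k=w_k,\qquad v_k^TH_{k+1}v_k=h_k,\tag{13}$$

$$\left\|\frac{H_{k+1}}{\Lambda_{k+1}}-u_ku_k^T\right\|\le\frac{2\zeta_k}{|b_k|},\qquad\operatorname{cond}(B_{k+1})\ge\frac{b_k^2}{\zeta_k^2}+\frac1{h_k\zeta_k}.\tag{14}$$

(b) *Suppose also that $\gamma_{k+1}\ne0$ and that $\nu=\zeta_kv_k^Tp_{k+1}/(b_k\gamma_{k+1})$ satisfies $|\nu|\le1/2$. Then $u_k^Td_{k+1}=-(1+\nu')\Lambda_{k+1}\gamma_{k+1}$ with $|\nu'|\le|\nu|$. The angle between the lines spanned by $u_k$ and $u_{k+1}$ is at most $\min\{\zeta_k/|b_k|,\,2h_k|b_k|\}$, and*

$$(1-\nu^2)\frac{b_k^2}{\zeta_k}\le\frac1{h_{k+1}}-\frac1{h_k}\le\frac{b_k^2}{\zeta_k}+\zeta_k.\tag{15}$$

**Proof.** We omit the index $k$. By (5), $\delta=(u^Ts)w$. By the Schur complement formula, the first two terms of (2) sum to $vv^T/h$. This gives the expression for $B_{k+1}$, whose inverse is

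$$H_{k+1}=uu^T/\zeta+h(v-bu/\zeta)(v-bu/\zeta)^T.$$

The rest of (a) follows, using $\operatorname{cond}(B_{k+1})\ge v^TB_{k+1}v/u^TB_{k+1}u$.

Multiplying out gives

$$d_{k+1}=-\frac{\gamma_{k+1}}\zeta\Big[\Big(1+(1-\nu)\frac{hb^2}\zeta\Big)u-(1-\nu)hb\,v\Big],$$

which proves the first two assertions of (b). Taking the trace of the Schur complement formula at index $k+1$ gives $1/h_{k+1}=\operatorname{tr}B_{k+1}-T_{k+1}$. Here $\operatorname{tr}B_{k+1}=\zeta+b^2/\zeta+1/h$ and

$$0<T_{k+1}\le\zeta\|p_{k+1}\|^2/\gamma_{k+1}^2=\zeta+\nu^2b^2/\zeta.$$

This proves (15). $\square$

Let $A=J(x^*)$, $P(\alpha)=\alpha A+(1-\alpha)A^2$ and $W=H_0P(\alpha_{-1})$. Given $z$ with $Wz\ne0$, let $u=Wz/\|Wz\|$ and let $v$ be its rotation through $\pi/2$. We call $z$ *admissible* if

$$u^TAu<0,\qquad v^TAu\ne0,\qquad v^Tz\ne0,\qquad u^TP(r^j)(z-r^jWz)\ne0\quad(j=0,1,\dots).$$

These conditions are mild. Let $B_0=I$, and use coordinates in which $A=\mathrm{diag}(a_1,a_2)$ with $a_1<0$ and $W=\mathrm{diag}(W_1,W_2)$. Suppose that $W_1,W_2$ are nonzero and distinct, and that none of the quadratic forms

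$$\sum_{i=1}^2W_ia_i\big(\alpha+(1-\alpha)a_i\big)(1-\alpha W_i)z_i^2,\qquad\alpha=1,r,r^2,\dots,$$

vanishes identically. Then the admissible vectors fill an open cone, apart from countably many lines. This covers almost every $A$ with a negative eigenvalue.

It also covers $A=\mathrm{diag}(-1,1)$ when $\alpha_{-1}\ne1/2$. There $W=\mathrm{diag}(1-2\alpha_{-1},1)$, the coefficient of $z_2^2$ is $1-\alpha$, and the coefficient of $z_1^2$ is nonzero at $\alpha=1$.

Define $K(t)=\min\{k:\eta_k<t^2\}$ and $r^{\mathbb Z}=\{r^j:j\in\mathbb Z\}$. Note that $K(t)\le\eta/t^2$.

**Theorem 3.2.** *Let $n=2$, let Assumption 2.1 hold with $J$ Lipschitz continuous, and let $z$ be admissible. For every $\vartheta>0$ outside a countable set, there are $c,C_0>0$ such that, for all sufficiently small $R\in\vartheta r^{\mathbb Z}$, the run from $x_0=x^*+Rz$ satisfies*

$$\|F_k\|\ge cR,\qquad\operatorname{cond}(B_k)\ge ckR^{-2}\qquad(0\le k\le K(C_0R)).\tag{16}$$

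**Proof.** Take $x^*=0$. Constants may now also depend on $z$ and $\vartheta$. It suffices to show that every sequence $R\to0$ in $\vartheta r^{\mathbb Z}$ has a subsequence on which (16) holds, with $c,C_0$ independent of the sequence.

Uniformly in $k$ we have

$$\|x_k\|\le CR,\qquad p_k=P(\alpha_{k-1})x_k+O(R^2),\qquad y_k=As_k+O(R\|s_k\|).\tag{17}$$

Write $z=\bar z+t_0u$ with $u^TA^2\bar z=0$. Put $a=\|Au\|$, $b=v^TAu$ and $D=\|A\bar z\|>0$, so that $\|A(\bar z+tu)\|^2=D^2+a^2t^2$. Choose orientations with $u_0^Tu\ge0$ and $u_{k+1}^Tu_k\ge0$.

(i) *The limit of a fixed iteration.* We show by induction, passing to subsequences, that for every fixed $k\ge1$,

$$u_{k-1}\to u,\qquad x_k/R\to\bar z+t_ku\ \text{ for some }t_k,\qquad\gamma_k/R\text{ has a nonzero limit}.\tag{18}$$

We have $d_0/R\to-Wz$, and (8) bounds $\alpha_0$ away from zero. So we may assume that $\alpha_0=r^{j_0}$ is constant. Then (18) holds for $k=1$ by admissibility.

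Assume (18) up to $k$. For $i<k$, Lemma 3.1 applies with

$$b_i\to b,\qquad\nu\to0,\qquad\zeta_i/R\to e_i:=\mu_2(D^2+a^2t_i^2)^{1/2}.$$

Hence $u_k\to u$ and $R/h_i\to b^2\sum_{l<i}1/e_l$ for $1\le i\le k$. It follows that $R^2\Lambda_1\to b^2v^TH_0v/e_0^2$ and, if $k\ge2$,

$$R\Lambda_k\to\lambda_k:=e_{k-1}^{-1}+e_{k-1}^{-2}\Big(\sum_{l<k-1}e_l^{-1}\Big)^{-1}.$$

Thus $\|d_k\|/R\to\infty$, and so $\alpha_k\to0$. By (8) and (17), $\|s_k\|/R$ stays in a compact subset of $(0,\infty)$. The same is then true of $\alpha_1/R^2$ if $k=1$, and of $\alpha_k/R$ if $k\ge2$. On a subsequence this ratio is a constant, $r^{j_1}\vartheta^{-2}$ or $r^{j_k}\vartheta^{-1}$ respectively. Hence $x_{k+1}/R\to\bar z+t_{k+1}u$, where

$$t_2=t_1-r^{j_1}\Gamma\vartheta^{-2},\qquad t_{k+1}=(1-r^{j_k}a^2\lambda_k\vartheta^{-1})t_k\quad(k\ge2).\tag{19}$$

Here $\Gamma=\lim R\Lambda_1\gamma_1\ne0$. For fixed $j_0$, neither $t_1$ nor $\Gamma$ depends on $\vartheta$. Moreover, $\gamma_{k+1}/R\to a^2t_{k+1}$ by (17).

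For each finite list of integers $j_0\ge0,j_1,\dots,j_k$, (19) defines $t_{k+1}$ as a real analytic function of $1/\vartheta$ on the whole real line. This function is not identically zero, because $t_2$ is not and the other factors equal one at the origin. We exclude the countably many $\vartheta$ at which one of these functions vanishes. This completes the induction, and a diagonal subsequence satisfies (18) for all $k$. We also exclude the $\vartheta$ for which $a^2/(\mu_2D\vartheta)\in r^{\mathbb Z}$.

For $k\ge2$ we have $t_{k+1}\ne t_k$, and passing to the limit in (8) gives $|t_k|\le C|t_{k+1}-t_k|$. Also $\sum_k(t_{k+1}-t_k)^2<\infty$, since $\sum_k\|s_k\|^2\le CR^2$. Therefore $t_k\to0$.

(ii) *The later iterations.* Let $\beta>0$ be small and $C_0\ge1$ large. They are fixed below, and the other constants do not depend on them. Choose $k_1\ge2+1/\beta$ with $|t_{k_1-1}|<\beta$ and $\sum_{i\ge k_1-1}\eta_i<\beta$. We claim that, for small $R$ in the subsequence and $1\le k\le K(C_0R)$,

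$$R^2\le\beta^2|\gamma_k|,\qquad\text{and}\qquad R\alpha_{k-1}\le\beta|\gamma_k|\ \text{ if }k\ge2.\tag{20}$$

For $k\le k_1$ this follows from (i). Assume that it holds up to some $k$ with $k_1\le k\le K(C_0R)$.

As long as $u_i$, $i<k$, stays in a fixed small neighborhood of $u$, Lemma 3.1 applies with $|b_i|\asymp1$ and $|\nu|\le C\beta^2$. It gives

$$1/h_{i+1}\ge c(i+1)/R,\qquad\|u_{i+1}-u_i\|\le CR/(i+1).$$

The total rotation is $O(R\log(1/R))$, since $k\le\eta/R^2$. So the neighborhood is never left, and $u_i=u+o(1)$ uniformly for $i\le k$.

Since $v_i^Tx_{i+1}=v_i^Tx_i$, the same bound on the total rotation gives $v^Tx_i/R=v^Tz+o(1)$. Hence $\|F_i\|\ge(D-o(1))R$ for $i\le k$. Together with (14), this proves (16) up to index $k$.

Now let $k<K(C_0R)$. By (6) and the choice of $k_1$, we have $\|F_{k-1}\|\le(1+C\beta)DR$ and $h_{k-1}\le C\beta R$. Therefore $\Lambda_k=(1+O(\beta))/(\mu_2DR)$. With $\tau=a^2\alpha_k/(\mu_2DR)$, Lemma 3.1 and (20) give

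$$s_k=-(1+O(\beta))a^{-2}\tau\gamma_ku_k,\qquad R\alpha_k\le C\beta^2\tau|\gamma_k|.\tag{21}$$

By (17), (20) and (21),

$$\gamma_{k+1}=\gamma_k+u_k^TA^2s_k+O(R^2+R\alpha_{k-1}+R\alpha_k)=\big(1-\tau+O(\beta)(1+\tau)\big)\gamma_k.$$

The number $\tau$ lies in the geometric progression $a^2(\mu_2D\vartheta)^{-1}r^{\mathbb Z}$, which does not contain $1$. Hence $|1-\tau|\ge c(1+\tau)$, and for small $\beta$,

$$|\gamma_{k+1}|\ge c(1+\tau)|\gamma_k|.$$

By (21), $R\alpha_k\le C\beta^2|\gamma_{k+1}|$. We fix $\beta$ so small that this implies the second inequality of (20) for $k+1$, and also $\alpha_k<1$.

Each term on the right of (8) is now at most $C\gamma_{k+1}^2$. Consequently

$$|\gamma_{k+1}|\ge cR\sqrt{\eta_k}\ge cC_0R^2.$$

Taking $C_0\ge1/(c\beta^2)$ gives the first inequality of (20) for $k+1$ and completes the induction. $\square$

Let $N(\varepsilon)$ be the largest $k$ such that some run with $\|x_0-x^*\|\le1$ has $\|F_i\|>\varepsilon$ for all $i\le k$.

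**Corollary 3.3.** *Let the hypotheses of Theorem 3.2 hold; for example, let $F(x)=(-x_1,x_2)^T$, $B_0=I$ and $\alpha_{-1}\ne1/2$. Then, for all small $\varepsilon$,*

$$K(C\varepsilon)\le N(\varepsilon)\le C\varepsilon^{-2}.$$

*In particular:*

(a) *If $\eta_k=(k+1)^{-q}$ with $q>1$, then $N(\varepsilon)\ge c\varepsilon^{-2/q}$.*

(b) *For every positive function $\varphi(\varepsilon)=o(\varepsilon^{-2})$, there is a positive nonincreasing summable sequence $\{\eta_k\}$ for which $\limsup_{\varepsilon\to0}N(\varepsilon)/\varphi(\varepsilon)=\infty$.*

**Proof.** The upper bound is Theorem 2.3. For the lower bound, choose $R$ in Theorem 3.2 with $\varepsilon<cR\le\varepsilon/r$. In case (a), $K(t)=\lfloor t^{-2/q}\rfloor$.

For (b), choose $\varepsilon_j\to0$ with $\varepsilon_j^2(1+\varphi(\varepsilon_j))\le2^{-j}$, and put

$$n_j=\lceil j(1+\varphi(\varepsilon_j))\rceil,\qquad\eta_k=\sum_{j:\,n_j>k}j^2\varepsilon_j^2.$$

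Then $\sum_k\eta_k\le\sum_j2j^32^{-j}<\infty$, and $K(C\varepsilon_j)\ge n_j\ge j\varphi(\varepsilon_j)$ for $j\ge C$. $\square$

## 4. Arbitrarily slow convergence.

We now drop Lipschitz continuity and show that a single run can be as slow as we please. The standard parameters satisfy the hypotheses below.

**Theorem 4.1.** *Let $B_0=I$, $\sigma_2<1$ and $2r<1+\sigma_2$, with the other parameters and $\{\eta_k\}$ as in Step 1. Let $A=\mathrm{diag}(-1,1)$, let $0<\Delta<1$, and let $\varphi_k\to0$ be any positive sequence. There are a point $x_0$ and a mapping $F:\mathbb R^2\to\mathbb R^2$ satisfying Assumption 2.1, with $F(0)=0$ and $\|J(x)-A\|\le\Delta$ for all $x$, such that the run from $x_0$ is infinite and*

$$\|F_k\|\ge\varphi_k,\qquad\operatorname{cond}(B_k)\ge c\|F_k\|^{-2}\qquad\text{for all large }k.$$

*The mapping is infinitely differentiable away from the origin.*

The run consists of cycles, each made of a jump, a stall and a turn. The jump reduces the residual by a bounded factor. During the stall, small errors in $g_k$ make the method creep uphill along a line for as many iterations as we wish. The turn prepares the next jump.

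**Proof.** Constants depend only on $r,\rho,\sigma_1,\sigma_2,\mu_1,\mu_2,\alpha_{-1}$. Every number denoted by $\omega$ or $\omega_j$ is taken sufficiently small in terms of these.

(i) *The model run.* We first describe a run in which evaluations return $Ax$, except at certain *marked* points $z$, where they return a chosen value $Az+e$. To each marked point we attach a closed disc of radius $\varrho$ centered at $z$, and the function

$$\psi(x)=\chi\big((x-z)/\varrho\big)\,e^T(x-z).$$

Here $\chi$ is a fixed smooth function supported in the unit disc and equal to one near zero. Then $\nabla\psi(z)=e$ and $\|\nabla^2\psi\|\le C\|e\|/\varrho$. The discs will be disjoint, and we will set

$$F(x)=Ax+\sum\nabla\psi(x).\tag{22}$$

One unmarked evaluation, specified in (vi), is made using the functions $\psi$ already constructed.

Call $z_k=x_k+\alpha_{k-1}F_k$ the *probe* of iteration $k$. Call $x_k+\alpha d_k$, $\alpha=1,r,\dots,\alpha_k$, its *trial points*. Since $A^2=I$, at unmarked points (4) reads

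$$2\alpha x_k^Td_k+\alpha^2\big((1+\sigma_2)\|d_k\|^2+\sigma_1\|x_k\|^2\big)\le\eta_k\|x_k\|^2.\tag{23}$$

If $x_k$ is unmarked and the probe returns $Az_k+e$, then

$$p_k=x_k+\alpha_{k-1}(A-I)x_k+(1-\alpha_{k-1})e/\alpha_{k-1}.\tag{24}$$

So when $\alpha_{k-1}=O(\omega)$, we can *prescribe* any value $p_k=x_k+O(\omega\|x_k\|)$ by marking $z_k$. We then take $\varrho=c_0\alpha_{k-1}\|x_k\|$, with a small constant $c_0$, and obtain $\|\nabla^2\psi\|=O(\omega)$.

Let $u(\theta)=(\cos\theta,\sin\theta)^T$ and $v(\theta)=(-\sin\theta,\cos\theta)^T$. Then

$$u^TAu=-\cos2\theta,\qquad v^TAu=\sin2\theta,\qquad v^TAv=\cos2\theta.$$

Define $\theta_0\in(0,\pi/8)$ by $\sin^22\theta_0=r/2$, and let $\Theta=\{\theta:\theta_0\le|\theta|\le\pi/6\}$. Lemma 3.1(a) applies, with $|b_k|\asymp1$, to any step between small unmarked points that is parallel to $u(\theta)$ with $\theta$ in or near $\Theta$.

We call an index $k$ *$\omega$-ready* if $x_{k-1}$ and $x_k$ are unmarked and, with $R=\|x_k\|$:

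- (R1) $u_{k-1}=u(\theta)$ for some $\theta\in\Theta$, $h_{k-1}\ge1/2$, and $\|s_{k-1}\|\le R/2$;
- (R2) $R/3\le v(\theta)^Tx_k\le R\cos\theta_0$;
- (R3) $R\le\omega^2$, $\|p_k-x_k\|\le\omega^2R$, and $\sum_{i\ge k}\eta_i\le\omega^2$;
- (R4) $r^j\Lambda_k=1+\omega\operatorname{sign}(\theta\,u(\theta)^Tx_k)$ for some integer $j$.

(ii) *The start.* Given $\omega=\omega_1$, choose $k_0\ge1$ with $\sum_{i\ge k_0}\eta_i\le\omega^3$, and put $\lambda=\omega^3/k_0$. Let $x_{k_0}=D_0Au(\pi/8)$, where $0<D_0\le\lambda^{k_0+1}$ is chosen below. For $k<k_0$ define

$$F_k=(0,\lambda^{k+1})^T,\qquad x_k=x_{k+1}+(1-\lambda)^{-k}F_k.$$

Then $x_k=F_k+O(\omega^3\|F_k\|)$. Mark these $x_k$ with the values $F_k$, and mark $z_0$ with the value $(1+\alpha_{-1})F_0$. Use discs whose radii are $c_0$ times the norms of their centers. They are disjoint for small $c_0$, and $\|\nabla^2\psi\|=O(\omega^3)$.

By induction, for $k<k_0$ the algorithm has $p_k=F_k$ and $B_k=\mathrm{diag}(1,(1-\lambda)^k)$, passes the unit step test, moves to $x_{k+1}$, and uses $\delta_k=y_k$. The probes $z_1,\dots,z_{k_0}$ have no effect, because the preceding stepsizes equal one. The last of these updates gives $B_{k_0}=I+O(\omega^3)$.

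Now $p_{k_0}=D_0u(\pi/8)$. Hence $u_{k_0}=u(\theta)$ with $\theta=\pi/8+O(\omega^3)$, and $x_{k_0}^Td_{k_0}\ge cD_0^2$. The unit step test fails, and (23) gives $\alpha_{k_0}=O(\omega^3)$. So (R1)–(R3) hold at $k_0+1$, and the sign in (R4) is negative.

The number $\Lambda_{k_0+1}$ does not depend on $\alpha_{k_0}$. It is continuous in $D_0$ and tends to infinity as $D_0\to0$. We choose $D_0$ so that (R4) holds. Then $k_0+1$ is $\omega_1$-ready.

(iii) *The jump.* Let $k$ be $\omega$-ready, and put $t=u(\theta)^Tx_k$, so that $|t|\asymp R$. By Lemma 3.1(a),

$$\Lambda_k\ge cR^{-2},\qquad\|B_k\|\le C/R,\qquad d_k=-\Lambda_k\big(tu(\theta)+O(\omega^2R)\big).$$

The unit step test fails. For $\alpha>0$, (23) holds exactly when $\alpha\Lambda_k\le\bar\tau$, where $\bar\tau=2/(1+\sigma_2)+O(\omega^2)$. By hypothesis, $1<2/(1+\sigma_2)<1/r$. So $\alpha_k$ is the number $r^j$ in (R4), and $\alpha_k=O(R^2)$.

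We have $u_k=u(\theta')$ with $\theta'=\theta+O(\omega^2)$. Put $\hat u=-\operatorname{sign}(\theta)u(\theta')$ and $\hat v=v(\theta')$. By (R4),

$$x_{k+1}=D\hat v+\xi\hat u,\qquad D=v(\theta)^Tx_k+O(\omega^2R),\qquad\xi\asymp\omega R.$$

All trial points of this iteration lie on the line $\mathcal L=\{x:\hat v^Tx=D\}$.

(iv) *The stall.* Choose $l>k+1$ so large that

$$\sum_{i\ge l}\eta_i\le R^3,\qquad\varphi_i\le D/4\quad(i\ge l).\tag{25}$$

Let $b=|\sin2\theta'|$. For $k<i<l$ we prescribe

$$p_i=D\hat v-(D\zeta_{i-1}/b)\hat u.$$

Inductively, the preceding step lies along $\mathcal L$, so (13) gives $B_i\hat u=\zeta_{i-1}\hat u-b\hat v$. Hence $d_i=(D/b)\hat u$ and $x_i^Td_i\ge c\omega R^2$. The unit step test fails, and (23) gives

$$\alpha_i\le C\eta_i/\omega.\tag{26}$$

By (R3), these stepsizes have sum $O(\omega)$. Thus $x_i=D\hat v+O(\omega R)$ for $k<i\le l$, and the prescriptions are of the kind allowed in (i).

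We will also mark $z_l$, so we check the discs for all $k<i\le l$. Since $\hat v^TAx_i\asymp R$, we have $\hat v^Tz_i-D\asymp\alpha_{i-1}R$. For $k<i<i'\le l$,

$$z_{i'}-z_i=(I+\alpha_{i'-1}A)(x_{i'}-x_i)+(\alpha_{i'-1}-\alpha_{i-1})Ax_i.$$

The vectors $(I+\alpha_{i'-1}A)\hat u$ and $Ax_i/R$ are uniformly linearly independent, and $\|x_{i'}-x_i\|\ge c\alpha_{i'-1}R$. Hence

$$\|z_{i'}-z_i\|\ge cR\max\{\alpha_{i-1},\alpha_{i'-1}\}.$$

For small $c_0$ the discs are therefore disjoint. They lie in the half-plane $\hat v^Tx>D$, within $O(\omega R)$ of $D\hat v$.

(v) *The turn.* By (13), $h_{l-1}=h_k\ge1/\|B_k\|\ge cR$. Hence $B_l=\beta\hat v\hat v^T+O(1)$ with $\beta\asymp1/R$.

Take $\theta_+\in\Theta$ with sign opposite to that of $\theta$. Let $u_+=\pm u(\theta_+)$ be oriented so that $\hat v^Tu_+<0$; then $\hat v^Tu_+\le-c$. We prescribe

$$d_l=\frac{D}{\beta|\hat v^Tu_+|}\,u_+,\qquad p_l=-B_ld_l=D\hat v+O(R^2),$$

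which is again allowed. Here $\|d_l\|\asymp R^2$ and $-x_l^Td_l\asymp R^3$. The unit step test fails, and (23) and (25) give $\alpha_l\asymp R$. Thus $\|s_l\|=O(R^3)$. All trial points lie in $\hat v^Tx<D$, within $O(R^2)$ of $x_l$.

By (14), $h_l=\Lambda_l\big(\sin^2(\theta_+-\theta')+O(R)\big)\ge c/R$. Also

$$v(\theta_+)^Tx_{l+1}/\|x_{l+1}\|=\cos(\theta_+-\theta)+O(\omega),\qquad 2\theta_0\le|\theta_+-\theta|\le\pi/3.$$

So (R1) and (R2) hold at $l+1$, and the sign in (R4) is positive. Furthermore,

$$\Lambda_{l+1}=\Lambda_l\zeta_l^{-2}\big(\sin^2(\theta_+-\theta')\sin^22\theta_++O(R)\big).$$

This number is independent of $\alpha_l$ and continuous in $\theta_+$. The ratio of its values at $|\theta_+|=\pi/6$ and $|\theta_+|=\theta_0$ is at least $3/(2r)-O(R)>1/r$. For any given small $\omega_+$, we can therefore choose $\theta_+$ so that (R4) holds at $l+1$ with $\omega_+$.

(vi) *Repeating the cycle.* Let $R_j,D_j,\mathcal L_j,l_j,\omega_j$ belong to cycle $j\ge1$. Then $R_{j+1}=(1+O(\omega_j))D_j$. By (R2), there is a constant $q<1$ with

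$$D_{j-1}/4\le D_j\le qD_{j-1}.\tag{27}$$

Take $\omega_2=\omega_1^{1/3}$ and $\omega_{j+1}=R_j^{1/3}$ for $j\ge2$. Then $\omega_j\le\omega_2$ and $\omega_j\to0$. The first and third parts of (R3) at $l_j+1$ follow from $R_{j+1}\le R_j\le\omega_{j+1}^3$ and (25). It remains to check the second part.

In the first cycle, the unmarked probe $z_{l+1}$ may lie in a disc of that cycle. We let it return the value given by the functions $\psi$ of the cycle. The sum of their gradients is $O(\omega_1)$-Lipschitz and vanishes at $x_{l+1}$. So (24) gives $p_{l+1}=x_{l+1}+O(\omega_1R_1)$.

In a later cycle, (26) and the previous instance of (25) give $\alpha_i=O(R_j^2)$ for $k<i<l$. The same bound holds for $\alpha_k$. Thus all discs of the cycle lie within $O(R_j^3)$ of $\mathcal L_j$. The probe $z_{l+1}$ is at distance at least $cR_j^2$ from $\mathcal L_j$, so it misses them. Hence $p_{l+1}=x_{l+1}+O(R_j^2)$.

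In both cases the relative error is $O(\omega_{j+1}^3)$, which is below $\omega_{j+1}^2$. So $l_j+1$ is $\omega_{j+1}$-ready, and the construction continues indefinitely.

(vii) *The mapping.* The discs of cycle $j$ lie in the annulus $D_j<\|x\|\le(1+C\omega_j)D_j$. Those of (ii) lie in $\|x\|\ge D_0/(2\lambda)$. By (27), all discs are disjoint and accumulate only at zero.

On the discs of cycle $j$ we have $\|\nabla^2\psi\|\le C\omega_j$ and $\|\nabla\psi(x)\|\le C\omega_j\|x\|$. Therefore (22) defines a $C^1$ mapping with symmetric Jacobian, smooth away from zero, with $F(0)=0$ and $\|J(x)-A\|\le C\omega_2$. For small $\omega_1$ this is at most $\Delta$, and Assumption 2.1 holds.

We now check that the run on $F$ is the model run. Marked points return their prescribed values. By the locations established above, the iterates $x_i$, $i\ge k_0$, and the trial points of iteration $k_0$ and of the turns miss all discs. So do the unmarked probes that affect the run, apart from the one already treated in (vi).

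The trial points of jump $j$ and stall $j$ lie on $\mathcal L_j$. They therefore miss the discs of cycle $j$ and of all later cycles. Those of the jump are at distance at least $cR_j$ from its starting point, so they also miss the discs of cycle $j-1$, if $j\ge2$.

Consequently, by (27), a trial point $x$ of iteration $i\ge k_0$ can lie in a disc only if $\|x\|\ge(1+c)\|x_i\|$. We have $\|F(x)\|\ge(1-C\omega_2)\|x\|$ and $\eta_i\le\omega_1^3$. Such a point therefore fails both tests of Step 3, for $F$ as well as for $A$. The two runs coincide.

For $l_j\le i\le l_{j+1}$, (25) and (27) give

$$\|F_i\|=\|x_i\|\ge D_{j+1}\ge D_j/4\ge\varphi_i.$$

For $i>k_0$ we have $|b_{i-1}|\ge c$ and $\zeta_{i-1}\le C\|F_i\|$, so (14) gives the bound on $\operatorname{cond}(B_i)$. $\square$

The examples extend to every $n>2$ by appending the equations $x_3=\dots=x_n=0$, starting these variables at zero and extending $B_0$ by an identity block.

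## 5. Conclusions.

The global convergence theorem of [15] cannot be supplemented by any rate under its own assumptions. With a Lipschitz Jacobian on the whole space, the method needs $O(\varepsilon^{-2})$ iterations, and no smaller order holds for all permitted tolerance sequences. During the slow phases of our examples, $\operatorname{cond}(B_k)\ge c\|F_k\|^{-2}$, even when the Jacobian is orthogonal. This is consistent with the experiments in [15], whose two test problems are gradients of convex functions.

Two questions remain open for smooth problems. For the particular tolerances $\eta_k=(k+1)^{-2}$, we have only placed the worst case between $\varepsilon^{-1}$ and $\varepsilon^{-2}$. Also, the starting point in Corollary 3.3 depends on $\varepsilon$, so the slowest asymptotic rate of a single run is not determined.
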